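\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Q}{\mathbf Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}

\title{Bézout identities for the heated rod:\\ logarithmic time and irrational lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flat outputs of a rod heated at an interior point come from a Bézout identity between $\cosh(ax)$ and $\cosh(bx)$. For coprime integers $a$, $b$ of opposite parity, Ollivier obtained the cofactors of least degree in $O(a+b)$ operations. He observed that, once normalized, they seem to converge when $b/a$ runs through convergents of $\sqrt2$.

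We evaluate the same cofactors, as polynomials in $\cosh x$, by a division-free straight-line program of length $O(\log(a+b))$, and show that this order is optimal. For every irrational ratio $r>0$ of the lengths, we give an explicit entire Bézout identity.

We then settle the question of convergence. Along the convergents of $r$ whose numerator and denominator have opposite parity, the normalized cofactors converge if and only if an explicit signed series, built on the continued fraction of $r$, converges. This holds for all algebraic irrationals and fails on a set of Hausdorff dimension $1/2$. If one allows all approximating fractions of that parity type, every even, real, entire identity with the same normalization is a limit.
\end{abstract}

\section*{Introduction}

\subsection*{Analytic Bézout relations and flatness}

Two entire functions without a common zero always satisfy a Bézout relation (Helmer~\cite{Helmer}), and a theorem of Hörmander~\cite{Hormander} tells when the cofactors can be taken of prescribed growth. For trigonometric functions with incommensurable periods, the answer depends on Diophantine approximation: see Petersen and Meisters~\cite{PM}. Interpolation formulas for the cofactors are available when the zeros are well separated. See \textit{e.g.} Berenstein and Yger~\cite{BY} or Casey and Walnut~\cite{CW}.

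In the theory of flat systems of Fliess, Lévine, Martin and Rouchon~\cite{FLMR}, one needs the cofactors themselves, as they express the flat output of two systems driven by one control.

\subsection*{The case of the heated rod}

Ollivier~\cite{Ollivier} studied a rod made of two parts, of lengths $a$ and $b$, which leads to the functions $\cosh(ax)$ and $\cosh(bx)$. His main result \cite[th.~9 and alg.~10]{Ollivier} assumes that $a$ and $b$ are coprime integers of opposite parity. It produces the cofactors, as combinations of the $\cosh(kx)$, in $(a+b+1)/2$ steps. He used it to compute power series for fractions close to $\sqrt2$, and left their convergence open. We improve on this in three ways.

First, under the same assumption, the same cofactors can be evaluated in $O(\log(a+b))$ ring operations, which is optimal (th.~\ref{th:log}). Their expansion in the $\cosh(kx)$ has $(a+b+1)/2$ terms, so the gain relies on not writing it out. For the power series, where the output is unchanged, the bit cost drops from exponential in $\log(a+b)$ to polynomial, and to quasi-linear at fixed order (cor.~\ref{cor:bit} and~\ref{cor:fixed}).

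Second, we remove the assumption that the ratio $r=b/a$ is rational. One explicit series gives an identity for every irrational $r>0$, Liouville numbers included. For each $\sigma\ge1$, this identity has growth $\exp O(|x|^\sigma)$ as soon as some identity does (th.~\ref{th:all}).

Third, we determine when approximation by fractions works. Let $r=[k_0;k_1,\dots]$ be irrational, with convergents $p_n/q_n$. With Ollivier's normalization, the cofactors of the convergents with $p_n+q_n$ odd converge iff the series
\[
\sum_{p_n,\,q_n\ \mathrm{odd}}(-1)^{n+(p_n+q_n)/2}\,\frac{k_{n+1}}{q_n^2}
\]
converges (th.~\ref{th:conv}). There is a second exact criterion for the fractions that come from uniform meshes (th.~\ref{th:mesh}), and we find all possible limits when the rate of approximation is unrestricted (th.~\ref{th:closure}).

\subsection*{Lattice sums and secant series}

Once written as in prop.~\ref{prop:orbit}, the cofactors are sums over a lattice path, close to the Dedekind--Carlitz polynomials. Such sums have short rational expressions by Barvinok's theorem~\cite{Barvinok}, as noted by Beck, Haase and Matthews~\cite{BHM}. Breuer and von Heymann~\cite{BvH} gave a Euclidean recursion for them. See also Xin and Xu~\cite{XX}. To avoid divisions, we use Rauzy's induction~\cite{Rauzy} on two intervals. Its use for computing products along a discrete line is folklore, sometimes called the universal Euclidean algorithm. What is new in sec.~\ref{sec:log} is the application to Bézout cofactors.

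The Taylor coefficients that we meet are values of secant Dirichlet series (rem.~\ref{rem:secant}). The convergence of series of this kind was studied by Rivoal~\cite{Rivoal}, by Lalín, Rodrigue and Rogers~\cite{LRR} and by Chamizo and Martin~\cite{CM}. Their values at quadratic irrationals were obtained by Charollois and Greenberg~\cite{CG}, Berndt and Straub~\cite{BS} and Straub~\cite{Straub}.

The closest result to th.~\ref{th:conv} that we know is due to Bettin and Drappeau \cite[th.~1.2]{BD}. They iterate a reciprocity law and prove, for a wide class of quantum modular forms of negative weight, convergence along the convergents of almost every real number. Our prop.~\ref{prop:cf} is an iterated reciprocity law too. We use it to get a necessary and sufficient condition at every irrational, for all coefficients at once and uniformly on compact sets. The idea of prescribing a value by appending partial quotients, used in th.~\ref{th:closure}, comes from Hickerson's density theorem for Dedekind sums~\cite{Hickerson}.

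\subsection*{Plan of the paper}

Section~\ref{sec:rod} recalls the control problem and fixes the notation. The algorithm is given in sec.~\ref{sec:log}. Irrational ratios are treated in sec.~\ref{sec:real}, and their approximation by fractions in sec.~\ref{sec:approx}. In sec.~\ref{sec:comp}, we bound the error for bounded partial quotients and find the exact limit for $\sqrt2$.

\section{The rod and its Bézout relation}\label{sec:rod}

Consider the heat equation on $[0,a+b]$, with insulated ends and with the temperature $u$ imposed at the point $a$. By \cite{LMR,Ollivier}, the temperatures $y_1$, $y_2$ of the ends satisfy
\[
u=\cosh(a\partial_t^{1/2})y_1=\cosh(b\partial_t^{1/2})y_2 .
\]
Suppose that $L_1\cosh(ax)+L_2\cosh(bx)=1$, with $L_1$, $L_2$ even and entire. Then $y=L_2(\partial_t^{1/2})y_1+L_1(\partial_t^{1/2})y_2$ is a flat output, in the sense of modules over entire operators: $y_1=\cosh(b\partial_t^{1/2})y$ and $y_2=\cosh(a\partial_t^{1/2})y$.

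After scaling, the equation to be solved is
\begin{equation}\label{eq:bez}
L_1(x)\cosh x+L_2(x)\cosh(rx)=1,\qquad r>0 .
\end{equation}
A \emph{solution} is a pair of even entire functions, with real Taylor coefficients, that satisfies~\eqref{eq:bez}. The functions $\cosh x$ and $\cosh(rx)$ have a common zero iff $r$ is a quotient of two odd integers. In all other cases, two solutions differ by $(-P\cosh(rx),P\cosh x)$ with $P$ entire.

For a meromorphic function $F$, we set
\[
\cL(r,F):=\bigl(\sech x-F\cosh(rx),\ F\cosh x\bigr).
\]
This pair satisfies~\eqref{eq:bez}, and every solution has this form. If $F$ is even and holomorphic at $0$, we denote by $[x^{2m}]F$ its Taylor coefficients. We write $\Pi_mF$ for $F$ minus its Taylor terms of degree less than $2m$.

A fraction $\rho=b/a$ is \emph{admissible} if $a$ and $b$ are coprime positive integers of opposite parity. The Chebyshev polynomials $T_a$ and $T_b$ are then coprime, so there are unique $U,V\in\Q[X]$ with
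\begin{equation}\label{eq:cheb}
UT_a+VT_b=1,\qquad \deg U<b,\quad \deg V<a .
\end{equation}
We define
\[
F_\rho(x):=\frac{V(\cosh(x/a))}{\cosh x},\qquad
\cL^m_\rho:=\cL(\rho,\Pi_mF_\rho)\quad(m\ge0).
\]
The $\cL^m_\rho$ are solutions for the ratio $\rho$. The pair $\cL^0_\rho$ is $(U,V)$ evaluated at $\cosh(x/a)$. The pair $\cL^1_\rho$ has the normalization $L_2(0)=0$ used in \cite[sec.~5]{Ollivier}.

\begin{remark}\label{rem:max}
Let the $\cL(r_j,F_j)$ be solutions, with $r_j\to r$. Assume that $F_j\to F$ locally uniformly outside a closed discrete set. The maximum principle, applied on circles that avoid this set and the zeros of $\cosh x$, shows that $\cL(r,F)$ is a solution and that $\cL(r_j,F_j)\to\cL(r,F)$ uniformly on every compact set. Convergence of solutions always has this meaning.
\end{remark}

\section{A logarithmic time algorithm}\label{sec:log}

\subsection{Description of the algorithm}

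Let $b/a$ be admissible. We put $z=e^x$, $X=\cosh x$ and $d=a+b$. The next proposition is an unfolded form of the walk used in \cite[th.~9]{Ollivier}.

\begin{proposition}\label{prop:orbit}
Let $t_j\in\{0,\dots,d-1\}$ be congruent to $(d-1)/2+jb$ modulo $d$, and let $\phi_j=(-1)^jz^{2t_j-d+1}$. Then
\begin{equation}\label{eq:orbit}
U(X)=z^{-a}\sum_{\substack{0\le j<d\\ t_j\ge a}}\phi_j,\qquad
V(X)=z^{b}\sum_{\substack{0\le j<d\\ t_j<a}}\phi_j .
\end{equation}
In particular $U,V\in\Z[X]$, $\deg U=b-1$ and $\deg V=a-1$.
\end{proposition}

\begin{proof}
If $t_j<a$, then $t_{j+1}=t_j+b$. So $\phi_{j+1}=-z^{2b}\phi_j$ and $\phi_j-\phi_{j+1}=2z^b\phi_j\cosh(bx)$. Otherwise $t_{j+1}=t_j-a$, so $\phi_{j+1}=-z^{-2a}\phi_j$ and $\phi_j-\phi_{j+1}=2z^{-a}\phi_j\cosh(ax)$. As $d$ is odd, $\phi_0-\phi_d=2$. Summing over $j$, we see that the right-hand sides of~\eqref{eq:orbit} satisfy the Bézout relation.

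The $t_j$, $0\le j<d$, take each value once. So the exponents of $z$ are $1-b,3-b,\dots,b-1$ in the first expression and $1-a,3-a,\dots,a-1$ in the second, all with coefficients $\pm1$. The second expression differs from $V(X)$ by a multiple of $z^a+z^{-a}$ whose exponents span less than $2a$. This multiple is $0$, and~\eqref{eq:orbit} follows. Hence $U$ and $V$ are sums of terms $\pm2T_k$ and $\pm1$, with the stated degrees.
\end{proof}

For any coprime $a,b\ge0$, any integer $0\le t<a+b$ and any elements $A$, $B$ of a group, we define
\[
W(a,b,t;A,B):=M_0M_1\cdots M_{a+b-1},
\]
where $M_j=A$ if the remainder of $t+jb$ modulo $a+b$ is less than $a$, and $M_j=B$ otherwise. This word codes the single cycle of the map on $\{0,\dots,a+b-1\}$ that sends $v$ to $v+b$ if $v<a$ (letter $A$) and to $v-a$ otherwise (letter $B$).

\begin{lemma}\label{lem:word}
i) We have $W(a,b,t;A,B)=W(b,a,a+b-1-t;B,A)$.

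ii) Let $a\ge1$ and $b=ka+c$ with $0\le c<a$. Let $j=\max(0,\lfloor(t-c)/a\rfloor)$. Then $j\le k$ and
\[
W(a,b,t;A,B)=B^j\,W(a,c,t-ja;AB^k,B)\,B^{-j}.
\]
\end{lemma}

\begin{proof}
i) The reflection $v\mapsto a+b-1-v$ conjugates the maps attached to $(a,b)$ and $(b,a)$, and exchanges the letters.

ii) Let $I=\{0,\dots,a+c-1\}$. The orbit of $t$ first meets $I$ at $t-ja$, after $j\le k$ letters $B$. Starting the cycle there conjugates the word by $B^j$.

A point $v<a$ goes to $v+c+ka$, and first returns to $I$ at $v+c$, having read $AB^k$. A point $v\ge a$ of $I$ goes to $v-a\in I$, having read $B$. So the first return map to $I$ is the map attached to $(a,c)$, with letters $AB^k$ and $B$.
\end{proof}

\begin{theorem}\label{th:log}
Let $b/a$ be admissible. The polynomials $U$ and $V$ of~\eqref{eq:cheb} are computed from $1$ and $X$ by a straight-line program of $O(\log(a+b))$ additions, subtractions and multiplications. This program is constructed in $O(\log(a+b))$ operations on integers of $O(\log(a+b))$ bits.

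Any straight-line program for $U$ and $V$, even with divisions and arbitrary constants, has length at least $\log_2(\max(a,b)-1)$.
\end{theorem}

\begin{proof}
We work in the ring $\Z[X]\oplus\Z[X]z$, where $z^2=2Xz-1$ and $z^{-1}=2X-z$. An operation in this ring costs $O(1)$ operations in $\Z[X]$. So does the inversion of an element $\pm z^n$, which amounts to substituting $2X-z$ for $z$. Binary powering gives, in $O(\log d)$ operations, the matrices
\begin{equation}\label{eq:AB}
A=\begin{pmatrix}-z^{2b}&0&z^b\\0&1&0\\0&0&1\end{pmatrix},\qquad
B=\begin{pmatrix}-z^{-2a}&z^{-a}&0\\0&1&0\\0&0&1\end{pmatrix}.
\end{equation}
The elements of the group they generate are triangular, with diagonal $(\pm z^n,1,1)$. Products and inverses in this group thus cost $O(1)$ operations, without division. By prop.~\ref{prop:orbit} and the recurrence for $\phi_j$ in its proof, the first row of $W(a,b,(d-1)/2;A,B)$ is $(-1,U,V)$.

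Applying ii) and then i) of lemma~\ref{lem:word} replaces $(a,b)$ by $(c,a)$. With binary powering, this costs $O(\log(k+2))$ group operations. We repeat until we reach $W(0,1,0;A,B)=B$. This is Euclid's algorithm: there are $O(\log d)$ steps, and the product of the nonzero quotients is at most $d$. The total cost is therefore $O(\log d)$.

For the lower bound, one operation at most doubles the largest degree of the rational functions already computed. By prop.~\ref{prop:orbit}, the degree $\max(a,b)-1$ must be reached.
\end{proof}

The proof gives the following procedure.

\begin{algorithm}\label{algo}
\textbf{Input:} an admissible fraction $b/a$ and an element $X$ of a commutative ring. \textbf{Output:} $U(X)$ and $V(X)$.

\textbf{Step 1.} Compute $A$ and $B$ by~\eqref{eq:AB}; $t:=(a+b-1)/2$; $\Gamma:=\mathrm{Id}$.

\textbf{Step 2.} \textbf{while} $a\ne0$ \textbf{do}

\qquad $k:=\lfloor b/a\rfloor$; $c:=b-ka$; $j:=\max(0,\lfloor(t-c)/a\rfloor)$; $\Gamma:=\Gamma B^j$;

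\qquad $(a,b,t,A,B):=(c,\ a,\ a+c-1-t+ja,\ B,\ AB^k)$ \textbf{od}.

\textbf{Step 3.} \textbf{return} the last two entries of the first row of $\Gamma B\Gamma^{-1}$.
\end{algorithm}

\begin{example}
For $(a,b)=(2,3)$, the word is $BABAB$. It gives $U=z^{-2}+1+z^2$ and $V=-z^{-1}-z$, as in \cite[sec.~4]{Ollivier}.
\end{example}

\subsection{Complexity issues}

The notation $\tilde O$ hides logarithmic factors. We use fast multiplication of integers and polynomials~\cite{GG}.

\begin{corollary}\label{cor:bit}
For admissible $b/a$, the series $U(\cosh x)$ and $V(\cosh x)$ can be computed exactly modulo $x^N$ in $\tilde O(N^2\log^2(a+b))$ bit operations.
\end{corollary}

\begin{proof}
By~\eqref{eq:orbit}, their derivatives at $0$ of order less than $N$ are integers of absolute value at most $d^N$. They are thus determined by their residues modulo $Q=1+2\,N!\,d^N$, which is prime to $N!$. We run algorithm~\ref{algo} in $(\Z/Q\Z)[x]/(x^N)$, with $X=\cosh x$. Each ring operation costs $\tilde O(N\log Q)=\tilde O(N^2\log d)$.
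\end{proof}

\section{Irrational lengths}\label{sec:real}

\subsection{A continued fraction formula}

Let $r=[k_0;k_1,\dots]$ be a positive irrational or an admissible fraction. We denote by $\ell\le\infty$ the last index of the expansion. For a fraction, either of its two expansions may be used. Starting from $(p_{-2},q_{-2})=(0,1)$ and $(p_{-1},q_{-1})=(1,0)$, let $p_n/q_n$ be the convergents. We set
\[
\beta_n:=(-1)^n(q_nr-p_n),\qquad s_n:=p_n+q_n .
\]
Thus $\beta_{-2}=r$, $\beta_{-1}=1$, and $\beta_n>0$ except for $\beta_\ell=0$. The following facts are classical~\cite{Khinchin}, for $n\ge0$ and as long as the indices exist:
\begin{equation}\label{eq:cf}
\begin{gathered}
\beta_{n-1}=k_{n+1}\beta_n+\beta_{n+1},\qquad q_n\beta_{n-1}+q_{n-1}\beta_n=1,\\
\beta_n\le\beta_{n-1}\le1/q_n,\qquad q_{n+2}\ge2q_n,\\
\frac1{(k_{n+1}+2)q_n^2}\le\Bigl|r-\frac{p_n}{q_n}\Bigr|\le\frac1{k_{n+1}q_n^2}.
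\end{gathered}
\end{equation}
We also use Legendre's criterion: for irrational $r$, a reduced fraction $p/q$ with $|r-p/q|<1/(2q^2)$ is a convergent.

An index $n$ is \emph{resonant} if $s_n$ is even, that is, if $p_n$ and $q_n$ are both odd. The indices $-2$, $-1$ and, for a fraction, $\ell$ are not resonant. Two consecutive indices are never both resonant, because $s_n$ and $s_{n+1}$ are coprime. For resonant $n$, we put
\[
\varepsilon_n:=(-1)^{n+s_n/2},\qquad \kappa_n:=\varepsilon_nk_{n+1}.
\]
For the other indices, $\kappa_n:=0$. In both cases $w_n:=1+|\kappa_n|$.

We now define functions $G_n$, for $n\ge0$. If $n$ is resonant,
\begin{equation}\label{eq:Gres}
\begin{split}
G_n&:=\varepsilon_n\frac{\tanh(\beta_{n-1}x)-\tanh(\beta_{n+1}x)}{\sinh(\beta_nx)}\\
&\phantom{:}=\varepsilon_n\frac{\sinh(k_{n+1}\beta_nx)}{\sinh(\beta_nx)}\,
\sech(\beta_{n-1}x)\sech(\beta_{n+1}x).
\end{split}
\end{equation}
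If $n-1$ is resonant, $G_n:=0$. If neither is resonant,
\begin{equation}\label{eq:Gnon}
G_n:=(-1)^{n+(s_n-s_{n-1})/2}\sech(\beta_{n-1}x)\sech(\beta_nx).
\end{equation}
We write $G_n^r$ when $r$ must be specified. These functions are even and real. Their poles lie in the closed discrete set $Z_r$ of all zeros of the $\cosh(\beta_jx)$, $j\ge-1$.

\begin{lemma}\label{lem:poles}
Let $h\ge0$ be a non resonant index and $H=G_0+\dots+G_h$. Both components of $\cL(r,H)$ are holomorphic at every point where $\cosh(\beta_hx)\ne0$.
\end{lemma}

\begin{proof}
Let $\theta_n=(-1)^n\beta_nx+i\pi s_n/2$, so that $\theta_{n+1}=k_{n+1}\theta_n+\theta_{n-1}$. Let $e_n=1$ if $n$ is resonant and $e_n=0$ otherwise. For $-1\le n\le h$, we set
\[
E_n=(-1)^{n+1}\frac{(\cosh\theta_{n-1})^{e_n}(\cosh\theta_n)^{e_{n-1}}}
{\sinh\theta_{n-1}\,\sinh\theta_n}.
\]
If $n$ is resonant, $\sinh\theta_n=\varepsilon_n\sinh(\beta_nx)$. If not, $\sinh\theta_n=i^{s_n}\cosh(\beta_nx)$ and $\coth\theta_n=(-1)^n\tanh(\beta_nx)$. So $G_n=E_n+E_{n+1}$ in case~\eqref{eq:Gres} and $G_n=E_n$ in case~\eqref{eq:Gnon}. This gives
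\[
H=E_0+\dots+E_h,\qquad E_{-1}=-\sech x\,\sech(rx).
\]

Fix $x_0$ with $\cosh(\beta_hx_0)\ne0$. Let $I$ be the set of indices $-2\le n\le h$ such that $\theta_n(x_0)\in i\pi\Z$. It does not contain $h$. Nor does it contain two consecutive indices: by the recurrence it would then contain $-1$ and $-2$, and $x_0$ would be a common zero of $\cosh x$ and $\cosh(rx)$. The terms that may have a pole at $x_0$ therefore belong to disjoint pairs $E_n$, $E_{n+1}$ with $n\in I$.

For $n\in I$ with $n\ge-1$, we have
\[
E_n+E_{n+1}=(-1)^{n+1}\frac{Y_{n-1}-Y_{n+1}}{\sinh\theta_n},\qquad
Y_j=\frac{(\cosh\theta_j)^{e_n}(\cosh\theta_n)^{e_j}}{\sinh\theta_j}.
\]
Let $\eta=\cosh\theta_n(x_0)=\pm1$. At $x_0$, passing from $\theta_{n-1}$ to $\theta_{n+1}$ multiplies $\cosh$ and $\sinh$ by $\eta^{k_{n+1}}$. So $Y_{n+1}(x_0)=\eta^fY_{n-1}(x_0)$, where
\[
f=k_{n+1}(e_n+1)+e_{n+1}-e_{n-1}\equiv k_{n+1}s_n+s_{n+1}-s_{n-1}\equiv0\pmod 2 .
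\]
The zero of $\sinh\theta_n$ is simple, hence $E_n+E_{n+1}$ is holomorphic at $x_0$.

If $\cosh x_0\ne0$, then $-1\notin I$. So $H$ is holomorphic at $x_0$, and so is $\cL(r,H)$. If $\cosh x_0=0$, then $-2\notin I$ and $\tilde H=H+E_{-1}$ is holomorphic at $x_0$. The same then holds for $\cL(r,H)=(-\tilde H\cosh(rx),\ \tilde H\cosh x+\sech(rx))$.
\end{proof}

\begin{proposition}\label{prop:cf}
If $\rho=b/a$ is admissible, then $F_\rho=G_0^\rho+\dots+G_\ell^\rho$.
\end{proposition}

\begin{proof}
Let $H$ be the sum. As $\beta_\ell=0$, lemma~\ref{lem:poles} shows that $\cL(\rho,H)$ is a solution, so $H-F_\rho$ is entire. The $a\beta_n$ are integers, so $H-F_\rho$ is a rational function of $e^{x/a}$, hence a Laurent polynomial in $e^{x/a}$. Now $F_\rho$ and all the $G_n$ tend to $0$ when $x\to\pm\infty$. This Laurent polynomial is therefore $0$.
\end{proof}

\begin{corollary}\label{cor:fixed}
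For fixed $N$, the truncated series of cor.~\ref{cor:bit} can be computed in $\tilde O(\log(a+b))$ bit operations.
\end{corollary}

\begin{proof}
It is enough to compute $[x^{2m}]F_\rho(ax)$ for fixed $m$. The $k_n$ are obtained in quasi-linear time~\cite{Schonhage}, and they give the $s_n$ modulo $4$. By \eqref{eq:Gres} and~\eqref{eq:Gnon}, $[x^{2m}]G_n(ax)$ is a form of degree $2m$ in the integers $a\beta_{n-1}$, $a\beta_n$. Its coefficients are values at $k_{n+1}$ of rational polynomials taken from a fixed finite list.

Consider the vector made of the $2m+1$ monomials of degree $2m$ in these two integers and of $\sum_{j<n}[x^{2m}]G_j(ax)$, with denominators cleared. One passes from $n$ to $n+1$ by an integer matrix of fixed size, with entries of $O(\log(k_{n+1}+1))$ bits. These sizes add up to $O(\log(a+b))$, so a balanced product tree multiplies the matrices in quasi-linear time. It only remains to add the term $n=\ell$.
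\end{proof}

\subsection{Two estimates}

Let $\tau(y)=\tanh(y)/y=\sum_{m\ge0}\tau_my^{2m}$. Each $\tau_m$ is a nonzero multiple of the Bernoulli number of index $2m+2$, so $\tau_m\ne0$. In this subsection, all constants are absolute unless otherwise stated.

\begin{lemma}\label{lem:est}
On the disc $|x|\le q_n$, we have $G_n(x)=\kappa_n\tau(x/q_n)+J_n(x)$, where $J_n$ is holomorphic and $J_n=O(1)$. Consequently, for $m\ge0$ and $|x|\le q_n/2$,
\begin{equation}\label{eq:est}
\Pi_mG_n(x)=\kappa_n\tau_m\Bigl(\frac x{q_n}\Bigr)^{2m}
+O\Bigl(\Bigl|\frac x{q_n}\Bigr|^{2m}+|\kappa_n|\Bigl|\frac x{q_n}\Bigr|^{2m+2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
On this disc, $|\beta_jx|\le1<\pi/2$ for $j\ge n-1$. So $G_n$ is holomorphic there, and it is bounded if $n$ is not resonant.

If $n$ is resonant, put $y=x/q_n$, $u=q_n\beta_{n-1}$, $\delta=q_n\beta_n$ and $v=q_n\beta_{n+1}$. By~\eqref{eq:cf}, we have $0\le v\le\delta\le1$, $0\le1-u\le\delta$ and $k_{n+1}\delta=u-v$. Hence $1/\delta=k_{n+1}+O(1)$ and
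\[
\begin{split}
\varepsilon_nG_n=\frac{\tanh(uy)-\tanh(vy)}{\sinh(\delta y)}
&=\bigl(\tanh y+O(\delta|y|)\bigr)\frac{1+O(\delta)}{\delta y}\\
&=k_{n+1}\tau(y)+O(1).
\end{split}
\]

Finally, let $f$ be even, holomorphic and bounded by $M$ on $|x|\le q_n$. Cauchy's inequalities give $|\Pi_mf(x)|\le\frac43M|x/q_n|^{2m}$ for $|x|\le q_n/2$. We apply this to $J_n$ with the index $m$, and to $\tau(x/q_n)$ with the index $m+1$.
\end{proof}

\begin{lemma}\label{lem:circle}
Let $x_0$ be a complex number and $R=|x_0|+2$. There is a circle with centre $x_0$ and radius at most $1$ on which, for all $m\ge0$ and all $n$ with $q_n<2R$,
\begin{equation}\label{eq:circle}
|\Pi_mG_n|\le Cw_n\bigl(R^4+(2R/q_n)^{2m}\bigr).
\end{equation}
If $(L_1,L_2)=\cL(r,F)$ is a solution and $|F|\le M$ on this circle, then
\[
|L_1(x_0)|\le C_r(M+R^2)e^{r|\re x_0|},\qquad |L_2(x_0)|\le CMe^{|\re x_0|},
\]
where $C_r$ depends only on $r$.
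\end{lemma}

\begin{proof}
We first choose the circle so that, on it,
\begin{equation}\label{eq:sech}
|\sech(\beta_jx)|\le CR^2e^{-\beta_j|\re x|}\qquad(j\ge-1).
\end{equation}
From $|\cosh(s+it)|^2=\sinh^2s+\cos^2t$, we get $|\cosh y|\ge c\,e^{|\re y|}\min(1,D(y))$, where $D(y)$ is the distance from $y$ to the zeros of $\cosh$. If $\beta_j\le1/R$, then $|\beta_jx|\le1$ and any radius will do.

There are $O(\log R)$ other indices. For each of them, $\cosh(\beta_jx)$ has at most one zero in $|x-x_0|\le3/2$, because $\beta_j\le1$. So some circle of radius at most $1$ stays at distance at least $c/R$ from all the zeros of these functions. On it $D(\beta_jx)\ge c/R^2$, which proves~\eqref{eq:sech}.

We have $|\sinh(ky)/\sinh y|\le ke^{k|\re y|}$ and $k_{n+1}\beta_n\le\beta_{n-1}$. So~\eqref{eq:sech} gives $|G_n|\le Cw_nR^4$. By lemma~\ref{lem:est}, $|[x^{2j}]G_n|\le Cw_nq_n^{-2j}$. When $q_n<2R$, the polynomial removed by $\Pi_m$ is thus bounded by
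\[
Cw_n\sum_{j<m}4^{-j}(2R/q_n)^{2j}\le\tfrac43Cw_n(2R/q_n)^{2m}.
\]
This proves~\eqref{eq:circle}. The last assertion follows from the maximum principle and from~\eqref{eq:sech} with $j=-1$.
\end{proof}

\subsection{The general identity}

\begin{theorem}\label{th:all}
Let $r>0$ be irrational and $m_n=1+\lceil\log_4w_n\rceil$. The series
\[
F=\sum_{n\ge0}\Pi_{m_n}G_n
\]
converges locally uniformly outside $Z_r$, and $\cL(r,F)$ is a solution of~\eqref{eq:bez}. For every $\sigma\ge1$, the following are equivalent:

a) $\log w_n=O(q_n^\sigma)$;

b) both components of $\cL(r,F)$ are $O(e^{C|x|^\sigma})$ for some $C$;

c) some pair of entire functions satisfying~\eqref{eq:bez} has such a bound.
\end{theorem}

\begin{proof}
As $4^{m_n-1}\ge w_n$, estimate~\eqref{eq:est} gives
\begin{equation}\label{eq:ML}
|\Pi_{m_n}G_n(x)|\le Cw_n|x/q_n|^{2m_n}\le C|x/q_n|^2\qquad(|x|\le q_n/2).
\end{equation}
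The $q_n$ grow at least geometrically, so the series converges. Let $h$ be non resonant. On the disc $|x|<q_{h+1}/2$, the function $F$ differs from $G_0+\dots+G_h$ by a holomorphic function, and $\cosh(\beta_hx)\ne0$. By lemma~\ref{lem:poles}, $\cL(r,F)$ is holomorphic there. As $h$ can be arbitrarily large, it is a solution.

a) $\Rightarrow$ b). We bound $F$ on the circle of lemma~\ref{lem:circle}. The terms with $q_n\ge2R$ contribute $O(1)$, by~\eqref{eq:ML}. For each of the $O(\log R)$ others, $\log w_n=O(R^\sigma)$ and
\[
m_n\log(2R/q_n)=O\bigl(q_n^\sigma\log(2R/q_n)\bigr)=O(R^\sigma).
\]
So $|F|\le\exp O(R^\sigma)$ by~\eqref{eq:circle}. The lemma gives b), since $\sigma\ge1$.

b) $\Rightarrow$ c) is clear.

c) $\Rightarrow$ a). Let $n$ be resonant and $x=i\pi q_n/2$. Then $\cosh x=0$ and $|\cosh(rx)|=\sin(\pi\beta_n/2)\le2/k_{n+1}$. So~\eqref{eq:bez} forces $k_{n+1}\le2|L_2(i\pi q_n/2)|$.
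\end{proof}

\begin{remark}
The equivalence of a) and c) can also be derived from~\cite{Hormander}. The point is that one explicit solution serves for all $\sigma$. When a) holds, its coefficients of degree $2j$ are $O(C^jj!^{-2/\sigma})$. The operators $L_i(\partial_t^{1/2})$ then act on Gevrey functions of order less than $2/\sigma$. If $\sigma<2$, these include the compactly supported functions used in motion planning.
\end{remark}

\section{Approximation by fractions}\label{sec:approx}

\subsection{Convergents}

In this subsection and the next, $r>0$ is irrational and $m\ge1$ is fixed. The case considered in~\cite{Ollivier} is $m=1$. We consider the series and its tails
\[
S:=\sum_{n\ge0}\frac{\kappa_n}{q_n^{2m}},\qquad
\Delta_N:=\sup_{N'\ge N}\Bigl|\sum_{n\ge N'}\frac{\kappa_n}{q_n^{2m}}\Bigr| .
\]
We write $S(r)$, $\Delta_N(r)$ for $r$, and $S(\rho)$, $\Delta_N(\rho)$ for the finite sums attached to an admissible fraction $\rho$.

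\begin{lemma}\label{lem:stab}
Let $\rho_j$ be admissible fractions that tend to $r$.

i) The numbers $[x^{2m}]F_{\rho_j}-\tau_mS(\rho_j)$ have a finite limit, which depends only on $r$ and $m$.

ii) Assume that $S(r)$ converges and that $\lim_{N}\limsup_j\Delta_N(\rho_j)=0$. Then $\cL^m_{\rho_j}$ converges to the solution
\[
\cL^m_r:=\cL\Bigl(r,\sum_{n\ge0}\Pi_mG^r_n\Bigr).
\]
\end{lemma}

\begin{proof}
For fixed $n$ and large $j$, the expansion of $\rho_j$ starts with $k_0,\dots,k_{n+1}$. The numbers $\beta_{n-1}$, $\beta_n$, $\beta_{n+1}$ are then fixed affine functions of $\rho_j$. So $G_n^{\rho_j}\to G_n^r$ locally uniformly outside $Z_r$, and in particular near $0$.

i) By prop.~\ref{prop:cf} and lemma~\ref{lem:est}, the number considered is $\sum_n[x^{2m}]J_n^{\rho_j}$. Each term converges, and is $O(q_n^{-2m})=O(2^{-n})$ uniformly in $j$. We conclude by dominated convergence.

ii) For $n\ge N$, we have $|\kappa_n|q_n^{-2m}\le2\Delta_N$. Summing~\eqref{eq:est}, we see that the series for $r$ converges locally uniformly outside $Z_r$. We also get, for $r$ as well as for each $\rho_j$,
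\begin{equation}\label{eq:tail}
\Bigl|\sum_{n\ge N}\Pi_mG_n(x)\Bigr|\le C|x|^{2m}\bigl(\Delta_N+q_N^{-2m}\bigr)
\qquad(|x|\le q_N/2).
\end{equation}
On a compact set that avoids $Z_r$, the tails are thus uniformly small if $N$, and then $j$, are large. The terms with $n<N$ converge. We conclude by prop.~\ref{prop:cf} and rem.~\ref{rem:max}.
\end{proof}

\begin{theorem}\label{th:conv}
Let $r>0$ be irrational and $m\ge1$. Let $\rho$ run through the admissible convergents of $r$. The following are equivalent:

a) the series $\sum_n\kappa_nq_n^{-2m}$ converges;

b) the solutions $\cL^m_\rho$ converge uniformly on compact sets;

c) the coefficient of $x^{2m}$ in the second component of $\cL^m_\rho$ converges.

The limit $(L_1,L_2)$ is then $\cL_r^m$. For some $C$ depending on $r$ and $m$, it satisfies
\begin{equation}\label{eq:PW}
|L_1(x)|\le C(1+|x|)^{2m+4}e^{r|\re x|},\quad
|L_2(x)|\le C(1+|x|)^{2m+4}e^{|\re x|}.
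\end{equation}
\end{theorem}

\begin{proof}
Write $\rho=[k_0;\dots,k_h]$, with $h$ non resonant. For $n\le h$, the numbers $q_n$ and $\kappa_n$ are the same for $\rho$ and for $r$.

If a) holds, then $\Delta_N(\rho)\le2\Delta_N(r)$. So lemma~\ref{lem:stab}~ii) gives b) and the value of the limit. Clearly b) implies c).

The coefficient in c) is $[x^{2m}]F_\rho$. If it converges, so does $S(\rho)$, by lemma~\ref{lem:stab}~i) and because $\tau_m\ne0$. The partial sums of $S(r)$ thus converge along the non resonant indices. If $h$ is resonant, then $h+1$ is not, and $\kappa_{h+1}=0$. So the whole sequence of partial sums converges, which is a).

It remains to prove~\eqref{eq:PW}. By a), $w_n=O(q_n^{2m})$. On the circle of lemma~\ref{lem:circle}, the terms with $q_n\ge2R$ contribute $O(R^{2m})$, by~\eqref{eq:tail}. By~\eqref{eq:circle}, the others contribute
\[
O\Bigl(\sum_{q_n<2R}(q_n^{2m}R^4+R^{2m})\Bigr)=O(R^{2m+4}).
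\]
The last assertion of that lemma ends the proof.
\end{proof}

By the Paley--Wiener--Schwartz theorem, \eqref{eq:PW} shows that $L_1$ and $L_2$ are Laplace transforms of even distributions supported in $[-r,r]$ and $[-1,1]$. These replace the finite sums of point masses of the rational case.

\begin{corollary}\label{cor:dim}
Let $m\ge1$. The conditions of th.~\ref{th:conv} hold if the irrationality exponent $\mu(r)$ is less than $2m+2$, and so for every algebraic irrational $r>0$. The set of irrationals $r>0$ for which they fail has Hausdorff dimension $1/(m+1)$.
\end{corollary}

\begin{proof}
By~\eqref{eq:cf}, $k_{n+1}=O(q_n^{\mu'-2})$ for every $\mu'>\mu(r)$. This gives the first assertion. By Roth's theorem, $\mu(r)=2$ for algebraic irrationals. By the Jarník--Besicovitch theorem, the set $\{\mu\ge t\}$ has dimension $2/t$ for $t\ge2$. See~\cite{Bugeaud} for both results. The dimension is therefore at most $1/(m+1)$.

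Conversely, let $\mu(r)>\mu'>2m+2$. Infinitely many reduced fractions $p/q$ with $|r-p/q|<q^{-\mu'}$ lie in one class of $(p,q)$ modulo $2$. According to this class, $p/q$, $(p+q)/q$ or $p/(p+q)$ is a quotient of odd integers. By Legendre's criterion and~\eqref{eq:cf}, the sequence $\kappa_nq_n^{-2m}$ is then unbounded for $r$, $r+1$ or $r/(r+1)$. So three locally Lipschitz images of parts of the exceptional set cover $\{r>0:\mu(r)>2m+2\}$, which has dimension $1/(m+1)$.
\end{proof}

\subsection{Discretization}

The coefficients of $U$ and $V$ also give the flat output of a finite difference model of the rod \cite[sec.~4]{Ollivier}. With a mesh of step $1/a$, one is led to fractions for which $b-ra$ is merely bounded. The criterion is then different.

\begin{theorem}\label{th:mesh}
Let $r>0$ be irrational and $m\ge1$. The following are equivalent:

a) $\kappa_n=o(q_n^{2m-1})$;

b) $\cL^m_{b_j/a_j}$ converges for every sequence of admissible fractions such that $a_j\to\infty$ and $b_j-ra_j$ is bounded.

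The limit is then $\cL^m_r$. These conditions hold if $\mu(r)<2m+1$, and so for every algebraic irrational $r>0$.
\end{theorem}

\begin{proof}
Assume a). Then $S(r)$ converges absolutely. Let $\omega(Q)$ be the supremum of $q^{-2m-1}|r-p/q|^{-1}$ over all coprime odd $p$, $q$ with $q\ge Q$. By a), by~\eqref{eq:cf} and by Legendre's criterion, $\omega(Q)\to0$ when $Q\to\infty$.

Let $\rho=b/a$ be admissible, with $|b-ra|\le M$. In this paragraph $k_n$, $p_n$, $q_n$ refer to $\rho$, and $\omega=\omega(q_N)$. For a resonant index $n\ge N$, we have $k_{n+1}q_n\le a$ and
\[
\frac1{\omega q_n^{2m+1}}\le\Bigl|r-\frac{p_n}{q_n}\Bigr|
\le\frac Ma+\frac1{k_{n+1}q_n^2}.
\]
If the last term is at least $M/a$, then $k_{n+1}q_n^{-2m}\le2\omega/q_n$. These indices contribute $O(\omega)$ to $\sum_{n\ge N}|\kappa_n|q_n^{-2m}$. For the other resonant indices,
\[
k_{n+1}q_n^{-2m}\le aq_n^{-2m-1}\le2M\omega .
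\]
As $q_{n+2}\ge2q_n$, the sum of the $aq_n^{-2m-1}$ over these indices is at most a constant times its first term. Hence $\Delta_N(\rho)=O((M+1)\omega(q_N))$, and lemma~\ref{lem:stab}~ii) gives b), with the limit $\cL^m_r$.

Assume now that a) fails. For some $c>0$, we have $k_{n+1}\ge cq_n^{2m-1}$ for infinitely many resonant indices $n$ of $r$. For large such $n$, the fractions
\[
\rho_n=[k_0;\dots,k_n,q_n^{2m}],\qquad \rho'_n=[k_0;\dots,k_{n-1}]
\]
are admissible, and their denominators tend to infinity. For both, $|b-ra|\le q_n^{2m}\beta_n+\beta_{n-1}\le1/c+1$. But $S(\rho_n)-S(\rho_n')=\varepsilon_n$. By lemma~\ref{lem:stab}~i), the coefficients of $x^{2m}$ in $F_{\rho_n}$ and $F_{\rho'_n}$ differ by $\pm\tau_m+o(1)$. Alternating the two sequences shows that b) fails.

The last assertion follows from~\eqref{eq:cf}, as in cor.~\ref{cor:dim}.
\end{proof}

\subsection{Arbitrary sequences of fractions}

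Some condition on the approximations is needed, even for $r=\sqrt2$. Without one, the polynomial identities of least degree single out no solution.

\begin{theorem}\label{th:closure}
Let $r>0$ be real. The limits of the convergent sequences $\cL^0_{\rho_j}$, with $\rho_j$ admissible and $\rho_j\to r$, are exactly the solutions of~\eqref{eq:bez} such that $L_2(0)\in\Z$.

For $m\ge1$, the limits of such sequences $\cL^m_{\rho_j}$ are exactly the solutions such that $L_2=O(x^{2m})$ at $0$.
\end{theorem}

\begin{proof}
The conditions are necessary, because $F_\rho(0)=V(1)\in\Z$ and by the definition of $\Pi_m$.

For the converse, we identify $(r,F)$ with $(r,\cL(r,F))$. We use the metrizable topology given by the convergence of $r$ and of the solution. For $m\ge0$, let $\cX_m$ be the closure of the set of all $(\rho,\Pi_mF_\rho)$ with $\rho$ admissible. In the first two steps, $\lambda$ is any real number if $m\ge1$, and any integer if $m=0$.

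\emph{Step 1: if $\rho$ is admissible, then $(\rho,\Pi_mF_\rho+\lambda x^{2m})\in\cX_m$.}
We may assume that $\lambda\ne0$. Let $\rho=[k_0;\dots,k_\ell]$ and
\[
\rho'=[k_0;\dots,k_\ell,K,K'],\qquad q=Kq_\ell+q_{\ell-1},\qquad
K'=\bigl\lceil|\lambda/\tau_m|q^{2m}\bigr\rceil .
\]
As $s_\ell$ is odd, the class of $s_{\ell+1}=Ks_\ell+s_{\ell-1}$ modulo $4$ can be chosen freely. We let $K\to\infty$ in a class such that $\ell+1$ is resonant and $\varepsilon_{\ell+1}$ is the sign of $\lambda/\tau_m$. Then $\rho'$ is admissible, $G^{\rho'}_{\ell+2}=0$ and $\rho'\to\rho$.

For $n\le\ell$, the function $G_n^{\rho'}$ involves neither $K$ nor $K'$ except through $\rho'$. It tends to $G_n^\rho$ locally uniformly outside $Z_\rho$. Moreover
\[
\Pi_mG^{\rho'}_{\ell+1}\longrightarrow\lambda x^{2m}
\]
uniformly on compact sets. For $m\ge1$, this follows from~\eqref{eq:est}, as $\kappa_{\ell+1}\tau_mq^{-2m}\to\lambda$. For $m=0$, it follows from~\eqref{eq:Gres}, since $K'=|\lambda|$ is fixed and $\beta_\ell$, $\beta_{\ell+1}$, $\beta_{\ell+2}$ tend to $0$. We conclude by prop.~\ref{prop:cf} and rem.~\ref{rem:max}.

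\emph{Step 2: if $(r,F)\in\cX_{m+1}$, then $(r,F+\lambda x^{2m})\in\cX_m$.}
For the points $(\rho,\Pi_{m+1}F_\rho)$, this is step~1 with $\lambda-[x^{2m}]F_\rho$ in place of $\lambda$. The general case follows by continuity.

Now let $P$ be an even real polynomial with $P(0)\in\Z$, and let $2M>\deg P$. Starting from $(\rho,\Pi_MF_\rho)\in\cX_M$, we apply step~2 for $m=M-1,\dots,0$, with $\lambda=[x^{2m}](F_\rho+P)$. This gives
\begin{equation}\label{eq:poly}
(\rho,F_\rho+P)\in\cX_0 .
\end{equation}

\emph{Step 3.} Let $(L_1,L_2)$ be a solution for $r$, with $L_2(0)\in\Z$, and let $R>0$. For admissible $\rho$, put $D_\rho=L_1\cosh x+L_2\cosh(\rho x)$. Then $D_\rho(0)=1$, and $D_\rho\to1$ uniformly on $|x|\le2R$ when $\rho\to r$. Admissible fractions are dense. So we may choose $\rho$ as close to $r$ as we wish, with $(L_1/D_\rho,L_2/D_\rho)$ holomorphic on this disc and as close to $(L_1,L_2)$ as we wish.

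This pair satisfies the Bézout relation for $\rho$. It is therefore equal to $\cL(\rho,F_\rho+P)$, where $P$ is even, real and holomorphic on $|x|<2R$, and $P(0)=L_2(0)-F_\rho(0)\in\Z$. The Taylor polynomials of $P$ converge to it on $|x|\le R$, and~\eqref{eq:poly} applies to them. As $R$ is arbitrary and $\cX_0$ is closed, $(r,L_2/\cosh x)\in\cX_0$. This proves the first assertion.

Finally, assume that $L_2=O(x^{2m})$ with $m\ge1$, and take $\rho_j\to r$ with $\cL^0_{\rho_j}\to(L_1,L_2)$. The coefficients of $F_{\rho_j}$ of degree less than $2m$ tend to $0$. So $\cL^m_{\rho_j}$ has the same limit.
\end{proof}

\section{Computing the limit}\label{sec:comp}

\begin{proposition}\label{prop:rate}
Let $r>0$ be irrational, with bounded partial quotients. For its admissible convergents $\rho=b/a$, we have $\cL^1_\rho-\cL^1_r=O(a^{-2}\log a)$ on every compact set, as $a\to\infty$.
\end{proposition}

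\begin{proof}
Let $\rho=p_h/q_h$, so that $|r-\rho|\le a^{-2}$ and $h=O(\log a)$. By the maximum principle, it is enough to compare the sums $\sum\Pi_1G_n$ on a fixed circle that avoids $Z_r$. The terms with $n>h$ contribute $O(a^{-2})$, by~\eqref{eq:est}.

For $n\le h$, we have $\Pi_1G_n=g_n(\beta_{n-1}x,\beta_nx)$, with the same function $g_n$ for $r$ and for $\rho$. The $g_n$ belong to a finite set. They are holomorphic near the origin and even, so their gradients vanish there. The arguments are $O(1/q_n)$, and they change by $O(q_n|r-\rho|)$ when $r$ is replaced by $\rho$. So, beyond a fixed index, each term changes by $O(|r-\rho|)$, uniformly in $n$. The same holds for the finitely many first terms, because the circle avoids their poles. Summing over $n\le h$ gives the result.
\end{proof}

Given the partial quotients of such an $r$, cor.~\ref{cor:fixed} thus provides any fixed Taylor coefficient of $\cL^1_r$, with error at most $10^{-D}$, in $\tilde O(D)$ bit operations.

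\begin{example}
Let $r=\sqrt2=[1;2,2,\dots]$ and $\gamma=\sqrt2-1$. Then $\beta_n=\gamma^{n+1}$ for $n\ge-1$. From $s_{-1}=1$, $s_0=2$ and $s_{n+1}=2s_n+s_{n-1}$, we see that the resonant indices are the even $n\ge0$, with $\varepsilon_{2j}=(-1)^{j+1}$. Formula~\eqref{eq:Gres} becomes $G_{2j}=2(-1)^{j+1}g(\gamma^{2j+1}x)$, where
\[
g(y)=\frac{2\cosh y}{\cosh(2y)+\cosh(\sqrt8\,y)}
=1-\frac52y^2+\frac{47}8y^4-\frac{9977}{720}y^6+\cdots
\]
We sum a geometric series in each degree and use $\gamma^{2m}+\gamma^{-2m}=2T_m(3)$. For the limit $(L_1,L_2)=\cL^1_{\sqrt2}$, this gives, near $0$,
\[
\frac{L_2(x)}{\cosh x}=-\sum_{m\ge1}\frac{[y^{2m}]g}{T_m(3)}\,x^{2m}.
\]
Hence
\begin{align*}
L_1&=1-\frac43x^2-\frac{19}{68}x^4-\frac{991}{55080}x^6+\cdots,\\
L_2&=\frac56x^2+\frac{29}{408}x^4+\frac{209}{110160}x^6+\cdots
\end{align*}
These coefficients agree within $10^{-10}$ with those reported in \cite[sec.~5]{Ollivier} for the fraction $114243/80782$.
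\end{example}

\begin{remark}\label{rem:secant}
For admissible $\rho$ and $m\ge1$, the partial fraction expansion of $F_\rho$ gives
\[
[x^{2m}]F_\rho=2(-1)^m\Bigl(\frac2\pi\Bigr)^{2m+1}
\sum_{j\ge0}\frac{(-1)^j\sec((2j+1)\pi\rho/2)}{(2j+1)^{2m+1}}.
\]
At quadratic irrationals, the series on the right is among those evaluated by Straub~\cite{Straub}. So the existence of closed values in the example is not new. What th.~\ref{th:conv} adds is that the polynomial cofactors do converge to them.
\end{remark}

\section*{Conclusion}

For coprime integer lengths of opposite parity, the linear cost of the Bézout identity comes from listing its terms: evaluating it takes $\Theta(\log(a+b))$ operations. For an irrational ratio, the behaviour of the identity is governed by the convergents with odd numerator and denominator, which are the nearby uncontrollable rods. The partial quotients that follow them decide how fast the cofactors must grow, and whether the approximations by convergents or by meshes converge.

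We have only treated two homogeneous rods with insulated ends. Our proofs rely on the addition formulas for hyperbolic functions, so variable coefficients would require other tools.

\end{document}
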